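\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lipschitz Multi-View Models in High Dimensions: Minimax Rates, Nearly Attained in Polynomial Time for a Fixed Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-view model is a mixture of $k$ product densities on $[0,1]^d$. When the factors are $L$-Lipschitz, it can be estimated at the rate $n^{-1/3}$ in every dimension, with a constant that depends on $d$. We determine this dependence. For fixed $L$, and $\log k$ at most a small multiple of $d$, the minimax $L^1$ risk is of order $\min\{1,(kd^{3/2}/n)^{1/3}\}$ if $L\le2$ and $\min\{1,(kd^2/n)^{1/3}\}$ if $L>2$. For fixed $k$ and $L$, we give an improper estimator that attains these rates up to logarithmic factors in time polynomial in $n$ and $d$. It needs no assumption on separation, rank, weights or positivity. As an application, mixtures of a fixed number of arbitrary product distributions over a fixed alphabet can be learned in polynomial time from $\tO(d/\eps^2)$ samples.
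\end{abstract}

\section{Introduction}

Mixtures of product densities, also called multi-view models, are among the simplest nonparametric models that escape the curse of dimensionality. With Lipschitz factors they can be estimated in $L^1$ at the univariate rate $\tO(n^{-1/3})$, whatever the dimension \cite{VL21}. Two questions stand between this fact and high-dimensional data. The first is how many samples are needed when $d$ is large, since a dimension-free exponent says nothing about the constant. The second is whether the optimal rate survives the requirement of efficient computation.

Both questions arise from PMODE \cite{V25}, which fits a mixture by searching over partitions of the data, as in \cite{ABM18}. Its multi-view version runs in thousands of dimensions. The search is heuristic, however, and the rate suggested for the exhaustive version is $\tO(n^{-1/5})$. That work identifies a single estimator known to be both tractable and rate-optimal, namely that of \cite{CKT24} for $d=2$.

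We answer the first question up to constants, for fixed $L$ and for $k$ up to exponentially large in $d$. Error $\eps$ requires on the order of $kd^{3/2}/\eps^3$ samples when the Lipschitz constant is at most $2$, and $kd^2/\eps^3$ samples when it exceeds $2$. The jump occurs at the value of $L$ beyond which a factor can nearly vanish on a whole interval.

Our main result answers the second question for every fixed $k$ and $L$. One estimator attains the minimax rate, jointly in $n$ and $d$ and up to logarithmic factors, in time polynomial in $n$ and $d$. The components may overlap, vanish, have tiny weights or fail to be identifiable. The degree of the polynomial depends on $k$, and the estimate need not itself be a multi-view density.

\section{Background and Theoretical Method}

For $L>0$ and $c\in[0,1/2]$, let $\sM(k,d,L,c)$ be the set of densities
\begin{equation}\label{eq:model}
p(x)=\sum_{i=1}^k w_i\prod_{j=1}^d p_{i,j}(x_j),\qquad x\in[0,1]^d,
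\end{equation}
where $w$ is a probability vector and each $p_{i,j}$ is an $L$-Lipschitz density on $[0,1]$ with $p_{i,j}\ge c$. The choice $c=0$ imposes no lower bound. We observe $n$ independent samples from $p$ and estimate $p$ itself, without trying to identify its components.

The notation $\tO$ hides polylogarithmic factors. Running times count real arithmetic operations, and a singular value decomposition is treated as a polynomial-time operation.

\subsection{Related Work}

The rate $\tO(n^{-1/3})$ was obtained in \cite{VL21} by selection from an exponentially large family of histograms, and the approach was developed further in \cite{V23}. Efficient estimators for two views appear in \cite{JO20,CKT24}, and discrete multi-view distributions are studied in \cite{TCKTZ26}. Spectral methods recover the components under rank conditions \cite{SADX14,JO14}.

Without such conditions, mixtures of a fixed number of discrete product distributions can be learned in polynomial time \cite{FOS08,CM19}. The sample bounds of those algorithms are polynomials whose degree grows with $k$, so applying them to binned data does not give the minimax rate. For Gaussian location mixtures, optimal high-dimensional rates were found in \cite{DWYZ23} by comparing moment tensors.

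We borrow several ideas from this literature. Enumerating a few parameters and recovering the rest by linear algebra goes back to \cite{FOS08}. Spectral projection is from \cite{VW04}, and correlating disjoint sets of coordinates is from \cite{CR08}. Normalization by marginals is used in \cite{JO20}. The principle that $O(k)$ coordinates suffice to distinguish mixtures of $k$ products appears in \cite{CM19}. We also use sparse grids \cite{BG04}. They give the rate $n^{-1/3}$ directly, but with a factor $(\log n)^{O(d)}$, so we apply them only to a bounded number of coordinates.

\subsection{The Minimax Rate}

Define
\[
\kappa=\begin{cases}1,&L\le2,\\ \max\{c,1/d\},&L>2.\end{cases}
\]
All proofs are in Appendix~\ref{appx}.

\begin{thm}\label{thm:minimax}
For every $L>0$ there is $a_L>0$ such that, for all $n,d\ge1$, $c\in[0,1/2]$ and $1\le k\le e^{a_Ld}$,
\[
\inf_{\hat p}\ \sup_{p\in\sM(k,d,L,c)}\E\|\hat p-p\|_1\ \asymp\ \min\left\{1,\left(\frac{k\,d^{3/2}}{\sqrt\kappa\,n}\right)^{1/3}\right\}.
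\]
The implied constants depend only on $L$. The upper bound holds for every $k$.
\end{thm}

The upper bound is a covering argument. When $c=0$ and $L>2$, the hardest densities have an interval of height about $1/d$ in a constant fraction of the coordinates. A typical observation visits only a few of these intervals, and the errors made on them add up in $L^1$ instead of averaging out.

\subsection{Relationship to PMODE}

PMODE guesses a label for every point of an estimation set and validates the resulting mixtures on held-out data. We keep the validation, but guess only $O(\log n)$ bits, which we call \emph{advice}. It is enough to show that some advice string, possibly depending on $p$ and on the data, produces a good estimate. All strings can then be tried in polynomial time.

The advice cannot describe the components, which have far too many parameters. It can describe a point in a subspace of bounded dimension, so the data are used to find such a subspace. A first spectral step locates the components, but only to the square root of the desired accuracy. This makes terms of second order in the error negligible. Terms of first order enter the mixture only through a few linear combinations, and a second spectral step corrects those combinations. In this respect the method resembles a classical one-step estimator.

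Two things can obstruct this plan. A few \emph{heavy} coordinates may carry information found nowhere else, and these are set aside and estimated on a sparse grid. The components may also be too far apart to share one normalization. In that case a threshold rule separates them into two groups, and we partition the data accordingly. Algorithm~\ref{alg} gives a summary.

\begin{algorithm}[ht]
\caption{Multi-view estimation with advice (details in Appendix~\ref{appx:alg})}\label{alg}
\begin{algorithmic}[1]
\State Bin the data and reserve half of it for validation.
\ForAll{advice strings, on each of $O(\log n)$ disjoint subsamples}
\State Start with a single cell containing all the data.
\ForAll{cells}
\State Estimate the marginals and use them to normalize the features.
\State Find a subspace from cross-moments of disjoint sets of coordinates.
\State Enlarge it using moments weighted by statistics of the other coordinates.
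\State If the advice gives a splitting rule at any stage, split the cell and restart on both parts.
\State Otherwise read the light factors from the subspace and fit the heavy coordinates.
\EndFor
\State Record the weighted sum of the cell estimates as a candidate.
\EndFor
\State \Return the candidate selected on the validation data.
\end{algorithmic}
\end{algorithm}

\subsection{Attaining the Rate in Polynomial Time}

The guarantee adapts to how small the factors actually are. For a representation \eqref{eq:model}, let
\[
A(p)^2=\max_i\sum_{j=1}^d\int_0^1\frac{dx}{p_{i,j}(x)+1/d}.
\]

\begin{thm}\label{thm:alg}
Fix $k$ and $L$. There are a constant $C=C(k,L)$ and a randomized algorithm with the following property. Given $n\ge2$ samples from any $p\in\sM(k,d,L,0)$, it runs in time $(nd)^C$ and returns a function $f$, which can be evaluated in that time, such that with probability at least $1-1/n$,
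\[
\|f-p\|_1\le C(\log n)^C\left(\frac{d\,A(p)}{n}\right)^{1/3}.
\]
The algorithm is not given $A(p)$. On every class $\sM(k,d,L,c)$ it attains the rate in Theorem~\ref{thm:minimax} up to a factor polylogarithmic in $n$.
\end{thm}

The function $f$ may take negative values. Its normalized positive part is a density with at most twice the error.

\section{Application: Mixtures of Discrete Product Distributions}

The setting of \cite{FOS08} is a mixture of $k$ product distributions on $\Sigma^d$, for a finite alphabet $\Sigma$. Even one binary product distribution requires on the order of $d/\eps^2$ samples to be learned to $L^1$ error $\eps$. Our method nearly matches this bound for mixtures, including those with marginal probabilities close or equal to zero.

\begin{cor}\label{cor}
For fixed $k$ and $\Sigma$, every mixture of $k$ product distributions on $\Sigma^d$ can be improperly estimated from $n$ samples, in time polynomial in $n$ and $d$, with $L^1$ error $\tO(\sqrt{d/n})$ with probability at least $1-1/n$.
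\end{cor}

\subsection{Discussion}

For a fixed number of components, Lipschitz multi-view estimation has no polynomial gap between statistical and computational efficiency, in either $n$ or $d$. This is a theoretical conclusion, since the enumeration in Algorithm~\ref{alg} is too large for practical use. Some growth of its exponent with $k$ is to be expected from the statistical query lower bound of \cite{CM19} for binary products. We do not know whether the logarithmic factors can be removed, or whether the output can be made a $k$-component multi-view density.

\begin{thebibliography}{99}\small
\bibitem{Alon87} N. Alon. Splitting necklaces. \emph{Advances in Mathematics}, 1987.
\bibitem{ABM18} H. Ashtiani, S. Ben-David and A. Mehrabian. Sample-efficient learning of mixtures. \emph{AAAI}, 2018.
\bibitem{AK08} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
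\bibitem{BS67} M. Birman and M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 1967.
\bibitem{BG04} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numerica}, 2004.
\bibitem{CR08} K. Chaudhuri and S. Rao. Learning mixtures of product distributions using correlations and independence. \emph{COLT}, 2008.
\bibitem{CM19} S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. \emph{STOC}, 2019.
\bibitem{CKT24} J. Chhor, O. Klopp and A. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv preprint, 2024.
\bibitem{DL01} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DWYZ23} N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 2023.
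\bibitem{FOS08} J. Feldman, R. O'Donnell and R. Servedio. Learning mixtures of product distributions over discrete domains. \emph{SIAM J. Comput.}, 2008.
\bibitem{JO20} A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. \emph{NeurIPS}, 2020.
\bibitem{JO14} P. Jain and S. Oh. Learning mixtures of discrete product distributions using spectral decompositions. \emph{COLT}, 2014.
\bibitem{JS89} W. Johnson and G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. \emph{Annals of Probability}, 1989.
\bibitem{Mic80} C. Micchelli. A constructive approach to Kergin interpolation in $\R^k$. \emph{Rocky Mountain J. Math.}, 1980.
\bibitem{SADX14} L. Song, A. Anandkumar, B. Dai and B. Xie. Nonparametric estimation of multi-view latent variable models. \emph{ICML}, 2014.
\bibitem{TCKTZ26} R. Tang, J. Chhor, O. Klopp, A. Tsybakov and A. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.
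\bibitem{Tropp16} J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. \emph{High Dimensional Probability VII}, 2016.
\bibitem{Tsy09} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{V23} R. Vandermeulen. Sample complexity using infinite multiview models. arXiv preprint, 2023.
\bibitem{V25} R. Vandermeulen. PMODE: theoretically grounded and modular mixture modeling. arXiv:2508.21396, 2025.
\bibitem{VL21} R. Vandermeulen and A. Ledent. Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. \emph{NeurIPS}, 2021.
\bibitem{VW04} S. Vempala and G. Wang. A spectral algorithm for learning mixture models. \emph{J. Comput. Syst. Sci.}, 2004.
\end{thebibliography}

\appendix
\section{Proofs}\label{appx}

We first bound the derivatives of a product with respect to its factors. Both theorems use this bound.

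\subsection{Perturbations of Product Densities}

A \emph{profile} is a tuple $u=(u_j)$ of bounded functions on $[0,1]$, indexed by a set of coordinates. It is \emph{centered} if $\int u_j=0$ for every $j$. Operations on profiles act entrywise. Write
\[
\ip tu=\sum_j\int t_ju_j,\qquad \Phi(u)=\bigotimes_j u_j .
\]
Thus $p_i=(p_{i,j})_j$ is a profile and $P_i=\Phi(p_i)$ is the $i$-th component. Its marginal on a set $S$ of coordinates is $P_i^S$, and $\E_i$ denotes expectation under $P_i$.

For a profile $\nu$ bounded below by a positive number, put $\nu(E)=\ip{1_E}{\nu}$ and $|u|_\nu^2=\ip{|u|^2}{1/\nu}$. Define
\[
\|u\|_*=\inf_{u=u'+u''}\big(|u'|_\nu+\ip{|u''|}{1}\big)=\sup_{t\in\sB}\ip tu,
\qquad \sB=\{t:|t|\le1,\ \ip{t^2}{\nu}\le1\}.
\]
The second expression follows by duality, and $\|u\|_*\le|u|_\nu$. Norms of this type are familiar from sums of independent variables \cite{JS89}.

\begin{lemma}\label{lem:deriv}
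Let $r$ be a profile of densities and let $\rho\ge3+\nu(\{r<\nu/8\})^{1/2}$. Let $z_0,\dots,z_s$ be centered profiles, where $s\ge0$ and $\|z_0\|_*\le1/\rho$. Then, with $0^0=1$,
\[
\big\|D^s\Phi(r+z_0)[z_1,\dots,z_s]\big\|_1\le e^6(s\rho)^s\prod_{a=1}^s\|z_a\|_* .
\]
\end{lemma}

\begin{proof}
Let $z=z_0+\sum_{a\ge1}\zeta_az_a$, with complex $\zeta_a$ of modulus $1/(s\rho\|z_a\|_*)$. Up to an arbitrarily small slack, $z=z'+z''$ with $|z'|_\nu+\ip{|z''|}1\le2/\rho$. Move the part of $z'$ on $\{r<\nu/8\}$ into $z''$. By Cauchy--Schwarz and the choice of $\rho$, we then have $\sum_j\int|z'_j|^2/r_j\le4$ and $\sum_j\|z''_j\|_1\le2$.

Subtract $r_j\int z'_j$ from $z'_j$ and $r_j\int z''_j$ from $z''_j$. This preserves $z$, does not increase the first sum, and at most doubles the second. For every set $S$, Cauchy--Schwarz now gives
\[
\Big\|\bigotimes_{j\in S}(r_j+z'_j)\Big\|_1\le\prod_{j\in S}\Big(1+\int|z_j'|^2/r_j\Big)^{1/2}\le e^2 .
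\]
Expanding in $z''$ yields $\|\Phi(r+z)\|_1\le e^2\prod_j(1+\|z''_j\|_1)\le e^6$. Cauchy's integral formula in $\zeta_1,\dots,\zeta_s$ finishes the proof.
\end{proof}

For $\nu=r+1/d$ we have $\nu(\{r<\nu/8\})\le8/7$. Since two densities are at distance at most $2$, the case $s=1$ shows that profiles of densities with $|r-r'|\le\delta$ satisfy
\begin{equation}\label{eq:bias}
\|\Phi(r)-\Phi(r')\|_1\le C\delta\Big(\sum_j\int\frac1{r_j+1/d}\Big)^{1/2}
\end{equation}
for a universal constant $C$.

\subsection{Proof of Theorem~\ref{thm:minimax}}

Constants in this proof depend only on $L$.

\medskip\noindent\textbf{Step 1: The upper bound.}
Put $A=\sqrt{d/\kappa}$. For $\delta\le1$, we claim that the admissible factors have a subset of log-cardinality $O(1/\delta)$ whose products approximate every admissible product within $O(A\delta)$.

For $L>2$, take a $\delta$-net in the supremum norm and apply \eqref{eq:bias}. For $L\le2$, every admissible factor $g$ satisfies
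\begin{equation}\label{eq:floor}
g(x)\ge1-2\int_0^1|x-y|\,dy=2x(1-x).
\end{equation}
Hence $|(\sqrt g)'|\le(2x(1-x))^{-1/2}$, so the functions $\sqrt g$ are uniformly bounded and of uniformly bounded variation. They have an $L^2$ net of radius $\delta$ and log-cardinality $O(1/\delta)$ \cite{BS67}. The claim follows from $\|\Phi(r)-\Phi(r')\|_1^2\le4\sum_j\|\sqrt{r_j}-\sqrt{r'_j}\|_2^2$.

Take $\delta=\eps/A$ with $\eps\le1$, and also cover the weights. This gives an $O(\eps)$-net of the model with log-cardinality $O(kdA/\eps)$. The minimum distance estimate \cite[Chapters 6--7]{DL01} has risk $O(\eps+\sqrt{kdA/(\eps n)})$. Choose $\eps=(kdA/n)^{1/3}$ if this is at most one. Otherwise the bound is trivial.

\medskip\noindent\textbf{Step 2: A family of products.}
Let $d'=\lceil d/2\rceil$, $\kappa'=\min\{1,2\kappa\}$ and $\lambda=\min\{L,1\}$. Then $d'\kappa'\ge1$. If $L\le2$, let $a=1$ and $f_0=1$. If $L>2$, let
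\[
a=1-\sqrt{2/L},\qquad f_0(x)=\kappa'+L(1-\kappa')(x-a)_+ .
\]
In both cases $f_0$ is a density equal to $\kappa'$ on $[0,a]$. Divide $[0,a]$ into $b$ cells of width $h=a/b$, where $b$ is the least integer for which
\[
h\le\min\big\{(k\kappa'/n)^{1/3},\ (\kappa'/d')^{1/2}\big\}.
\]
Then $\eps=h\sqrt{d'/\kappa'}$ is at most one and has the order claimed in the theorem.

On each cell, let $g$ be the zigzag with slopes $\pm\lambda$ that passes through $0,\lambda h/4,0,-\lambda h/4,0$ at equally spaced points. Then $\int g=0$, $\int|g|=\lambda h^2/8$ and $|g|\le\kappa'/4$. Adding $\pm g$ to $f_0$ on every cell therefore gives an admissible factor. A sign array $\theta\in\{\pm1\}^{d'\times b}$ defines a product $P_\theta$ of $d'$ such factors.

\medskip\noindent\textbf{Step 3: These products are well separated.}
Suppose that $\theta,\theta'$ differ in $D_j$ cells of coordinate $j$, and let $D=\sum_jD_j$. Let $t_j$ be the sign of the difference of their $j$-th factors, and let $\omega=(d'\kappa')^{-1/2}\le1$. The expectation of $\exp(\mathrm i\omega t_j(X_j))$ is $c_j+\mathrm is_j$ under $P_\theta$ and $c_j-\mathrm is_j$ under $P_{\theta'}$, where
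\[
c_j=1-(1-\cos\omega)\kappa'hD_j\in[1-\tfrac1{2d'},1],\qquad s_j=\tfrac18\lambda h^2D_j\sin\omega .
\]
Thus $\prod_j|c_j+\mathrm is_j|\ge1/2$. Moreover $\sum_js_j\le1/8$ and $\sum_js_j\asymp\eps D/(d'b)$. The angle $\Theta=\sum_j\arctan(s_j/c_j)$ lies between $\frac12\sum_js_j$ and $2\sum_js_j$. Testing against $\sin(\omega\sum_jt_j(x_j))$ gives
\begin{equation}\label{eq:sep}
\|P_\theta-P_{\theta'}\|_1\ge\sin\Theta\ge c_L\,\eps\,\frac{D}{d'b}.
\end{equation}

\medskip\noindent\textbf{Step 4: Tagging the components.}
On the other $\lfloor d/2\rfloor$ coordinates, use the factors $1\pm\lambda(x-1/2)$. If $a_L$ is small, then $k\ge2$ forces $d$ to be large. The Varshamov--Gilbert bound then provides $k$ such products $T_1,\dots,T_k$ with pairwise Hellinger affinities at most $1/(4k)$. Their maximum likelihood regions $R_1,\dots,R_k$ form a partition with $T_i(R_i)\ge3/4$. For $k=1$ this holds trivially.

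For any integrable $F_1,\dots,F_k$, integrating over each $R_i$ separately gives
\[
\Big\|\sum_iT_i\otimes F_i\Big\|_1\ge\sum_i\big(2T_i(R_i)-1\big)\|F_i\|_1\ge\frac12\sum_i\|F_i\|_1 .
\]
Consider the mixtures $k^{-1}\sum_iT_i\otimes P_{\theta_i}$, indexed by $kd'b$ signs. By \eqref{eq:sep}, their $L^1$ distances are at least $c_L\eps/2$ times their normalized Hamming distances. By convexity and the $\chi^2$ bound, changing one sign gives KL divergence at most $h^3/(k\kappa')\le1/n$. Round any estimator to a nearest member of this family. Assouad's lemma \cite[Theorem 2.12]{Tsy09} then bounds its maximal risk below by a constant times $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{appx:alg}

Constants now depend on $k$ and $L$, and $x\lesssim y$ means $x\le C(\log n)^Cy$. We may assume that $n$ is large.

Let $A\le2d$ be the least power of two that is at least $\max\{1,A(p)\}$. It is part of the advice. Jensen's inequality gives $A(p)^2\ge d/2$, so $A\asymp A(p)$. Put $\eps=(dA/n)^{1/3}$. We may assume $\eps\le1$, and hence $d\le n$. Choose $M$ with $1/\eps\le2^M<2/\eps$, and let $b=A2^M$. Then
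\begin{equation}\label{eq:b}
A/b\le\eps,\qquad db/n\le2\eps^2 .
\end{equation}

Replace every factor by its average on $b$ equal bins. By \eqref{eq:bias} this changes $p$ by $O(\eps)$, and by Jensen's inequality it does not increase $A(p)$. The algorithm uses only the bins of the observations, so from now on $p$ denotes the binned mixture and all profiles are step functions. For a power of two $s\le b$, let $\Pi_s$ average over $s$ equal bins. We have
\begin{equation}\label{eq:lip}
|p_{i,j}-\Pi_sp_{i,j}|\le L/s,\qquad p_{i,j}\le1+L .
\end{equation}

We use five standard facts.

\begin{itemize}
\item[(F1)] A compact subset of $\R^m$ contains a basis of its span in which every element of the set has coefficients in $[-1,1]$. This is a \emph{barycentric spanner}. If the set spans $\R^m$, a basis with coefficients in $[-2,2]$ can be found with $\mathrm{poly}(m)$ linear optimizations over the set \cite{AK08}.

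\item[(F2)] Given $m$ nonatomic finite measures on an interval, one can make at most $(k-1)m$ cuts and divide the pieces into $k$ families, each receiving a $1/k$ share of every measure \cite{Alon87}.

\item[(F3)] A smooth vector-valued map $F$ on $\R^m$ agrees at $x_1,\dots,x_g$ with the Kergin polynomial
\[
x\mapsto\sum_{s=0}^{g-1}\frac1{s!}\,\E\,D^sF(Y_s)[x-x_1,\dots,x-x_s],
\]
where $Y_s$ is a convex combination of $x_1,\dots,x_{s+1}$ with uniformly random weights \cite{Mic80}.

\item[(F4)] Independent centered random matrices $S_r$ of dimensions polynomial in $n$ satisfy
\[
\E\Big\|\sum_rS_r\Big\|\lesssim\Big\|\sum_r\E S_rS_r^\top\Big\|^{1/2}+\Big\|\sum_r\E S_r^\top S_r\Big\|^{1/2}+\big(\E\max_r\|S_r\|^2\big)^{1/2}
\]
in the operator norm \cite{Tropp16}.

\item[(F5)] Let $Y$ have rank at most $k$, and let $\Pi$ project onto the top $k$ left singular vectors of $\hat Y$, omitting those with singular value zero. By the Eckart--Young theorem, $\|(1-\Pi)Y\|\le2\|\hat Y-Y\|$ in both the operator and Hilbert--Schmidt norms.
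\end{itemize}

A \emph{splitting rule} for a mixture is a condition $\sum_jt_j(x_j)>\theta$ that has probability at most $n^{-3}$ or at least $1-n^{-3}$ under each component, with both cases occurring. Write $\bar p=\sum_iw_ip_i$ for the profile of marginals.

\begin{lemma}\label{lem:split}
There are constants $C_1,C_2$ with the following property. Suppose $\bar p\le2\nu$ and $|t|\le1$, and let $V=1+\ip{t^2}\nu$. Then either $t$ or $t^2$ gives a splitting rule with an integer threshold in $[-d,d]$, or else
\begin{equation}\label{eq:tame}
\ip{t^2}{p_i}\le C_1V\log n\quad\text{and}\quad|\ip t{p_i-\bar p}|\le C_2\sqrt V\log n\qquad\text{for all }i .
\end{equation}
\end{lemma}

\begin{proof}
Some component has $\ip{t^2}{p_i}\le2V$. Let $\theta_s=4^s\lceil100V\log n\rceil$ for $1\le s\le k$. If the first inequality fails and $C_1$ is large, the $k$ disjoint intervals $(\theta_s/2,2\theta_s)$ lie between the smallest and largest of the means $\ip{t^2}{p_i}$. One interval contains no mean. By Chernoff's bound, its $\theta_s$ gives a splitting rule for $t^2$.

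If the first inequality holds, Bernstein's inequality puts $\sum_jt_j(X_j)$ within $R=C\sqrt V\log n$ of its mean with probability at least $1-n^{-3}$ under every component. If the second inequality fails and $C_2$ is large, two consecutive means differ by more than $2R+2$. An integer in the middle of this gap gives a splitting rule.
\end{proof}

The next lemma treats one cell of the partition.

\begin{lemma}\label{lem:cell}
Let $p$ be a binned mixture of at most $k$ products satisfying \eqref{eq:lip} and $A(p)\le A$. Suppose we have four independent samples of size $N$ from $p$, where $Cdb\log n\le N\le n$ and $C$ is large. Put
\[
\eta=\sqrt{db/N}+A/b\le2 .
\]
There is a polynomial-time procedure such that, with probability at least $1-1/(10k)$, some advice string of $O(\log n)$ bits makes it return either a splitting rule or a function $f$ with $\|f-p\|_1\lesssim\eta$.
\end{lemma}

\begin{proof}
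Steps 1, 2, 4 and 6 each use a fresh sample. We condition on a bounded number of events, with constants chosen so that their total failure probability is at most $1/(10k)$. Bounds in expectation are converted by Markov's inequality.

To \emph{test} a profile $t$ means to apply Lemma~\ref{lem:split}. If there is a splitting rule, the advice names it and the procedure stops. Otherwise \eqref{eq:tame} holds and the procedure continues.

\medskip\noindent\textbf{Step 1: Normalizing the features.}
Let $K_sx$ be the profile whose $j$-th entry is the uniform density on the bin of width $1/s$ containing $x_j$. Thus $\E_iK_sX=\Pi_sp_i$. Let $p^\circ$ be the sample average of $K_bX$, and put
\[
\nu=p^\circ+1/d,\qquad\mu_i=p_i-p^\circ,\qquad\phi(x)=K_bx-p^\circ .
\]
We have
\[
\tfrac12(\bar p+1/d)\le\nu\le2(\bar p+1/d),\qquad|p^\circ-\bar p|_\nu\le1,\qquad\ip1{1/\nu}\le2A^2 .
\]
The first statement is Bernstein's inequality on each of the $db$ bins. The second follows from $\E|p^\circ-\bar p|^2_{\bar p+1/d}\le db/N$, and the third from convexity. Also $|p^\circ|_\nu^2\le d$. All orthogonal projections and singular vectors of profiles below refer to $|\cdot|_\nu$.

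Test $t=(d\nu)^{-1/2}$, for which $V=2$. This gives $\ip{p_i}{1/\nu}\lesssim d$ for all $i$. For $A\le s\le b$, it follows from \eqref{eq:lip} and $A\le2d$ that
\begin{equation}\label{eq:feat}
\E_i|K_sX|_\nu^2=s\ip{\Pi_sp_i}{1/\nu}\le s\ip{p_i}{1/\nu}+2LA^2\lesssim sd,
\qquad|p_i-\Pi_sp_i|_\nu\lesssim A/s .
\end{equation}

\medskip\noindent\textbf{Step 2: Locating the components roughly.}
Let $\Gamma_j$ be the Gram matrix $(\int\mu_{i,j}\mu_{i',j}/\nu_j)_{i,i'}$. Write $\Gamma_I=\sum_{j\in I}\Gamma_j$, and let $\Gamma$ be the sum over all coordinates. The leverages $\operatorname{tr}(\Gamma^+\Gamma_j)$ sum to at most $k$. Let $H_0$ consist of the fewer than $4k$ coordinates with leverage above $1/4$. Divide the others into at most $4k+1$ consecutive runs $I$, each of total leverage at most $1/2$. Then $\Gamma_I\preceq\Gamma/2$, so
\begin{equation}\label{eq:dom}
\Gamma_I\preceq\Gamma_{I^c},
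\end{equation}
where $I^c$ includes $H_0$. The advice gives $H_0$ and the runs.

For each run form $\hat Y=N^{-1}\sum_r\phi(X_r)|_I\otimes\phi(X_r)|_{I^c}$. Let $W_I$ be its top $k$ left singular space, with projection $\Pi$.

For the analysis, condition on the labels. We may assume that their counts satisfy $N_i\le CNw_i$, and that $N_i\ge Nw_i/2$ unless $Nw_i\le C$. Let $\alpha_r$ and $\alpha'_r$ be the deviations of $\phi(X_r)|_I$ and $\phi(X_r)|_{I^c}$ from their conditional means. These vectors are independent.

Let $U$ have columns $\sqrt{N_i/N}\,\mu_i|_I$, and let $E$ have columns $\sqrt{N_i/N}$ times the average of $\alpha_r$ over label $i$. Define $U',E'$ in the same way on $I^c$. Then
\[
\hat Y=(U+E)(U'+E')^\top+\Delta,\qquad\Delta=\frac1N\sum_r\alpha_r\otimes\alpha'_r-EE'^\top .
\]
By \eqref{eq:feat}, $\|E\|,\|E'\|\lesssim\sqrt{db/N}$. For a profile $u$ with $|u|_\nu=1$, the variances of the $\alpha_r$ in direction $u$ sum to at most
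\[
\sum_iN_i\ip{p_i}{u^2/\nu^2}\le2CN,
\]
and the same holds for the $\alpha'_r$. So for $S_r=\alpha_r\otimes\alpha'_r$, the first two terms in (F4) are $\lesssim\sqrt{Ndb}$. Under each component, $|K_bX|_\nu^2/(db)$ is a sum of independent variables in $[0,1]$ with total mean $\lesssim1$. By Chernoff's bound, the last term in (F4) is $\lesssim db$. Hence $\|\Delta\|\lesssim\eta$.

Let $\sigma$ be the largest singular value of $(1-\Pi)(U+E)$, with right singular vector $y$. By \eqref{eq:dom}, $|U'y|_\nu\ge|Uy|_\nu\ge\sigma-\|E\|$. Therefore (F5) gives
\[
2\|\Delta\|\ge\sigma\,|(U'+E')y|_\nu\ge\sigma(\sigma-\|E\|-\|E'\|).
\]
Thus $\sigma^2\lesssim\eta$, and $w_i|(1-\Pi)\mu_i|_I|_\nu^2\lesssim\eta$ whenever $N_i\ge Nw_i/2$. If $Nw_i\le C$, the same bound follows from $|\mu_i|_\nu^2\lesssim db$.

We now set aside a few more coordinates. For $\gamma=1,\dots,k$ in turn, take a barycentric spanner of
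\[
\Big\{\Big(\int tp_{i,j}\Big)_i:\ j\notin H_0\cup\dots\cup H_{\gamma-1},\ |t|\le1\Big\},
\]
and let $H_\gamma$ be the set of at most $k$ coordinates that it uses. The advice gives the heavy set $H=H_0\cup\dots\cup H_k$. Let $Z$ be its complement, the set of light coordinates. If $Z$ is empty, go to Step 6 with $G=\{1,\dots,k\}$ and $Q_i=1$.

From here on, profiles are restricted to $Z$, and are extended by zero when tested. Let $W$ be the restriction of $\bigoplus_IW_I$ to $Z$. It consists of centered profiles and has dimension $m\le k(4k+1)$. If $\delta_i$ is the $|\cdot|_\nu$ distance from $\mu_i$ to $W$, we have shown
\begin{equation}\label{eq:rough}
w_i\delta_i^2\le\Lambda\eta\quad\text{for all }i,\qquad\text{with }\Lambda\lesssim1 .
\end{equation}

\medskip\noindent\textbf{Step 3: The normalization suits every significant component.}
Let $G=\{i:w_i\ge(C_3\log n)^2\Lambda\eta\}$, with $C_3$ chosen below. Then $\delta_i\le1/(C_3\log n)$ for $i\in G$, while
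\begin{equation}\label{eq:tiny}
w_i\lesssim\eta\quad\text{and}\quad w_i\delta_i\lesssim\eta\qquad\text{for }i\notin G .
\end{equation}
If $G$ is empty, return zero.

For $i\in G$, the advice gives $v_i\in p^\circ+W$ with $|p_i-v_i|_\nu\le1$. Test the indicator $t$ of $\{v_i<\nu/4\}$, and let $x=\ip t\nu$. We have $\ip t{\bar p}\ge x/2-1$ and $\ip t{p_i}\le x/4+\sqrt x$. So \eqref{eq:tame} implies $x=O(\log^2n)$. Outside this set, $p_i<\nu/8$ forces $|p_i-v_i|>\nu/8$, which happens on $\nu$-mass at most $64$.

It follows that every convex combination $r$ of the $p_i$, $i\in G$, satisfies $\nu(\{r<\nu/8\})=O(\log^2n)$. Lemma~\ref{lem:deriv} applies to all of them with one $\rho=O(\log n)$, whose constant does not depend on $C_3$. Choose $C_3$ so that
\begin{equation}\label{eq:near}
(2m+2)\delta_i\le1/\rho\qquad\text{for }i\in G .
\end{equation}

\medskip\noindent\textbf{Step 4: Correcting the subspace.}
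Regard the elements of $\sB$ as functionals on $W$, and use (F1) to compute a basis $\tau_1,\dots,\tau_m\in\sB$ with coefficients in $[-2,2]$. The required optimization is explicit, since $\ip tu$ is maximized over $\sB$ by a multiple of $u/\nu$ clipped to $[-1,1]$. The dual basis $u_1,\dots,u_m$ of $W$ has $\|u_a\|_*\le2$. Put $\xi_a(i)=\ip{\tau_a}{\mu_i}$.

Represent each $j\in Z$ by a unit interval. For every $a$ and $i$, define two measures by spreading the positive and negative parts of $\int\tau_{a,j}\mu_{i,j}$ uniformly over the interval of $j$. Apply (F2) to these measures, and assign each coordinate to the family containing the start of its interval. This divides $Z$ into groups $B_1,\dots,B_k$. Each is a union of boundedly many runs, so the advice can give them.

Put $\xi_a^\gamma(i)=\ip{\tau_a1_{B_\gamma}}{\mu_i}$. Then $\xi_a(i)-k\xi_a^\gamma(i)$ is a linear combination of the numbers $\int\tau_{a,j}\mu_{i,j}$ at the boundedly many cut coordinates. Its coefficients are bounded and independent of $i$. By the choice of $H_\gamma$, we obtain the following property.
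\begin{quote}
(R) For every $a$ and $\gamma$, the function $i\mapsto\xi_a(i)$ is a linear combination, with boundedly many bounded coefficients, of $1$, of $\xi_a^\gamma(i)$, and of functions $\int tp_{i,j}$ with $j\in H_\gamma$ and $|t|\le1$.
\end{quote}
In other words, the same information can be read from $k$ disjoint sets of coordinates.

Test every $\tau_a1_{B_\gamma}$. The random vector $S_\gamma(X)=\big(1,(\ip{\tau_a1_{B_\gamma}}{\phi(X)})_a\big)$ has mean $s_\gamma(i)=(1,(\xi_a^\gamma(i))_a)$ under component $i$. By \eqref{eq:tame} and $|p^\circ-\bar p|_\nu\le1$,
\begin{equation}\label{eq:stats}
\E_i|S_\gamma(X)|^2\lesssim1,\qquad|\xi_a^\gamma(i)|\lesssim1,\qquad|\xi_a(i)|\lesssim1\qquad\text{for all }i .
\end{equation}

Fix a group $\beta$. Let $R_\beta$ restrict a profile to $B_\beta$ and project it orthogonally off $W|_{B_\beta}$, so that $|R_\beta\mu_i|_\nu\le\delta_i$. We estimate
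\[
Y_\beta=\sum_iw_i\,R_\beta\mu_i\otimes P_i^H\otimes\bigotimes_{\gamma\ne\beta}s_\gamma(i)
\]
in the Hilbert--Schmidt norm, where $P_i^H$ is viewed in $L^2([0,1]^H)$.

Let $D_0=\Pi_1$ and $D_l=\Pi_{2^l}-\Pi_{2^{l-1}}$ for $1\le l\le\log_2b$. For a multi-index $\ell=(\ell_j)_{j\in H}$, put $D_\ell=\bigotimes_jD_{\ell_j}$ and $|\ell|=\sum_j\ell_j$. Let $\chi_x$ be the uniform density on the bin of $[0,1]^H$ containing $x|_H$. There are $\lesssim1$ multi-indices, the $D_\ell$ sum to the identity on step functions, and
\begin{equation}\label{eq:haar}
\|D_\ell P_i^H\|_2\le C2^{-|\ell|},\qquad\|D_\ell\chi_x\|_2^2\le2^{|\ell|}.
\end{equation}
Let $\hat Y_\beta$ be the sample average of
\[
\sum_{|\ell|\le M}R_\beta\big(K_{b/2^{|\ell|}}X-p^\circ\big)\otimes D_\ell\chi_X\otimes\bigotimes_{\gamma\ne\beta}S_\gamma(X).
\]
The factors use disjoint coordinates, so they are independent given the label. Note that $b/2^{|\ell|}\ge A$ when $|\ell|\le M$. By \eqref{eq:feat}, \eqref{eq:stats} and \eqref{eq:haar}, each retained $\ell$ contributes bias $\lesssim(A2^{|\ell|}/b)2^{-|\ell|}=A/b$ and variance $\lesssim(db/2^{|\ell|})2^{|\ell|}/N=db/N$. Each omitted $\ell$ contributes $\lesssim\sum_iw_i\delta_i2^{-M}\lesssim A/b$. Hence $\|\hat Y_\beta-Y_\beta\|\lesssim\eta$.

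View $Y_\beta$ and $\hat Y_\beta$ as operators into their first factor. Then $Y_\beta$ has rank at most $k$. Let $W_\beta$ be the sum of $W|_{B_\beta}$ and the top $k$ left singular space of $\hat Y_\beta$. These two spaces are orthogonal and consist of centered profiles. Let $e_i^\beta$ be the residual of $\mu_i|_{B_\beta}$ after projection onto $W_\beta$.

Apply (F5), discard the terms $i\notin G$ using \eqref{eq:tiny}, and pass from $L^2$ to $L^1$ in $y$. This gives
\begin{equation}\label{eq:sat}
\int_{[0,1]^H}\Big|\sum_{i\in G}w_i\,\pi(i)\,P_i^H(y)\,e_i^\beta\Big|_\nu\,dy\lesssim\eta
\end{equation}
whenever $\pi(i)$ is a product containing at most one factor $\xi_a^\gamma(i)$ from each group $\gamma\ne\beta$. By integration, \eqref{eq:sat} remains true if any of the factors $p_{i,j}(y_j)$ of $P_i^H(y)$ are replaced by $\int t_jp_{i,j}$ with $|t_j|\le1$. In particular, such factors may be deleted.

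Let $e_i=\sum_\beta e_i^\beta$ and $q_i=p_i-e_i$. Then $|e_i|_\nu\le\delta_i$, and $q_i$ lies in the known affine space $p^\circ+\bigoplus_\beta W_\beta$, which has bounded dimension.

\medskip\noindent\textbf{Step 5: The remaining errors cancel in the mixture.}
We claim that
\begin{equation}\label{eq:key}
\Big\|\sum_{i\in G}w_iP_i^H\otimes\big(\Phi(p_i)-\Phi(q_i)\big)\Big\|_1\lesssim\eta .
\end{equation}

Let $z_i=p^\circ+\sum_a\xi_a(i)u_a$. The map $u\mapsto\sum_a\ip{\tau_a}uu_a$ fixes $W$ and has norm at most $2m$ for $\|\cdot\|_*$. Hence $\|z_i-p_i\|_*\le(2m+1)\delta_i$. By \eqref{eq:near} and Lemma~\ref{lem:deriv}, every derivative of $\Phi$ of bounded order has norm $\lesssim1$ on the convex hull of $\{p_i,q_i,z_i:i\in G\}$. In particular,
\[
\big\|\Phi(p_i)-\Phi(q_i)-D\Phi(z_i)[e_i]\big\|_1\lesssim\delta_i^2 .
\]
By \eqref{eq:rough}, these remainders contribute $\lesssim\eta$ to \eqref{eq:key}.

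Apply (F3) to the operator-valued map $\xi\mapsto D\Phi(p^\circ+\sum_a\xi_au_a)$ at the nodes $\xi(i)$, $i\in G$. Together with \eqref{eq:stats}, it gives
\[
D\Phi(z_i)=\sum_{|\alpha|\le k-1}\xi(i)^\alpha F_\alpha\qquad(i\in G).
\]
The operators $F_\alpha$ do not depend on $i$, and they map centered profiles into $L^1$ with norm $\lesssim1$. It therefore suffices to prove \eqref{eq:sat} with $\pi(i)$ replaced by an arbitrary monomial $\xi(i)^\alpha$ of degree less than $k$.

Write $G=\{i_1,\dots,i_g\}$. Any functions $h_1,\dots,h_g$ on $G$ satisfy
\[
\prod_{s=1}^g\big(h_s(i)-h_s(i_s)\big)=0\qquad(i\in G).
\]
Expanding this identity expresses a product of $g$ functions through its proper subproducts. Apply it repeatedly to the factors of $\xi(i)^\alpha\prod_{j\in H}p_{i,j}(y_j)$. The product becomes a linear combination of subproducts with at most $k-1$ factors. The coefficients depend on $y$ but not on $i$, and they are $\lesssim1$ by \eqref{eq:lip} and \eqref{eq:stats}.

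Consider a subproduct with $s$ heavy factors and at most $k-1-s$ factors $\xi_a(i)$. The sets $H_\gamma$ are disjoint. So at least $k-1-s$ indices $\gamma\ne\beta$ have $H_\gamma$ containing none of those $s$ heavy coordinates. Assign a different such $\gamma$ to each factor $\xi_a(i)$, and substitute (R). Every resulting term uses each heavy coordinate at most once and each group $\gamma\ne\beta$ at most once. Each is therefore bounded by \eqref{eq:sat} and the remark following it. This proves \eqref{eq:key}.

The advice now gives each $q_i$, $i\in G$, to accuracy $1/n$ in $|\cdot|_\nu$. This takes $O(\log n)$ bits because $|\mu_i|_\nu^2\lesssim db$. Let $Q_i$ be the product of the rounded profile. By Lemma~\ref{lem:deriv}, \eqref{eq:tiny} and \eqref{eq:key},
\begin{equation}\label{eq:light}
\|Q_i\|_1\le e^6,\qquad\Big\|p-\sum_{i\in G}w_iP_i^H\otimes Q_i\Big\|_1\lesssim\eta .
\end{equation}

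\medskip\noindent\textbf{Step 6: Estimating the heavy coordinates.}
For an integer vector $c\in[-n,n]^G$, let $\psi_c=\operatorname{sign}(\sum_ic_iQ_i)$. Consider the finite subset of $\R^G$ consisting of the vectors $(\int\psi_cQ_i)_i$ and the standard basis vectors divided by $n$. Take a barycentric spanner $(v^a)$, let $(c^a)$ be its dual basis, and put $J_a=\sum_ic_i^aQ_i$. Then
\[
|c_i^a|\le n,\qquad\Big|\int\psi_cJ_a\Big|\le1\ \text{ for every }c,\qquad Q_i=\sum_av_i^aJ_a .
\]
Taking $c$ to be $c^a$ rounded to integers shows that $\|J_a\|_1\le1+2ke^6$.

Keep the indices $a$ for which $v^a$ comes from a sign function, and call that function $\psi_a$. Summing over these indices, define
\[
(Th)(y,z)=\sum_aJ_a(z)\int\psi_a(z')h(y,z')\,dz',\qquad y\in[0,1]^H,\ z\in[0,1]^Z .
\]
This operator has bounded norm on $L^1$. The omitted $v^a$ have size $1/n$, so $T$ changes $P_i^H\otimes Q_i$ by $O(1/n)$. By \eqref{eq:light}, $\|Tp-p\|_1\lesssim\eta$.

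We have $Tp=\sum_ag_a\otimes J_a$, where $g_a=\sum_iw_i(\int\psi_aP_i^Z)P_i^H$. Estimate $g_a$ by the sample average $\hat g_a$ of $\psi_a(X|_Z)\sum_{|\ell|\le M}D_\ell\chi_X$. By \eqref{eq:haar},
\[
\|\hat g_a-g_a\|_2\lesssim2^{-M}+\sqrt{2^M/N}\lesssim\eta .
\]
The advice gives the integer vectors defining the $\psi_a$, and the $c^a$ to accuracy $1/n$. Return $f=\sum_a\hat g_a\otimes J_a$, computed with these rounded coefficients.

All arrays formed above have polynomial size, because $|H|$ is bounded. The advice consists of boundedly many integers of polynomial size. This proves the lemma.
\end{proof}

It remains to assemble the cells and select among the advice strings.

\medskip\noindent\textbf{Assembling the partition.}
Reserve half of the data for validation. Divide the rest into $\lceil\log_2(2n)\rceil$ subsamples, and each subsample into $8k$ batches of size $n_0\asymp n/\log n$.

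Fix a subsample. First consider an ideal run, in which a cell is a set of components and observations are routed by their hidden labels. Start with all components. For a cell of total weight $\omega$, put $N=\lfloor\omega n_0/2\rfloor$. If $N$ is below the threshold in Lemma~\ref{lem:cell}, return zero. By \eqref{eq:b} this costs $\omega\lesssim\eps$.

Otherwise apply the lemma to the normalized submixture, using the first $N$ of its observations in each of four unused batches. Chernoff's bound shows that these are available with high probability. If a splitting rule is returned, recurse on its two sets of components. At most $2k-1$ cells are processed in total.

For a terminal cell, \eqref{eq:b} gives $\omega\eta\lesssim\sqrt{\omega db/n}+A/b\lesssim\eps$. The advice supplies each $N$, and each $\omega$ to accuracy $1/n$. The weighted sum of the terminal estimates is thus within $\lesssim\eps$ of $p$.

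The actual run routes observations by the splitting rules instead of their labels. Each rule is independent of the later batches, and it misroutes any of their observations with probability at most $n^{-2}$. So with probability at least $1/2$, some advice string makes the actual run agree with a successful ideal run. Enumerating all strings on all subsamples gives $n^{O(1)}$ candidates. With probability at least $1-1/(2n)$, one of them, say $f^*$, has error $\lesssim\eps$.

\medskip\noindent\textbf{Selecting a candidate.}
Each candidate is a sum of boundedly many terms. Each term is a step function of boundedly many coordinates times a signed product in the others. Its $L^1$ norm can be computed, and its normalized absolute value can be sampled, in polynomial time. Discard candidates having a term of norm above $n^2$. This retains $f^*$.

For any three remaining candidates $f,f',f''$, Monte Carlo integration estimates $\int\operatorname{sign}(f'-f'')f$ to accuracy $1/n$ in polynomial time. As in the minimum distance estimate \cite{DL01}, choose $f$ to minimize the largest discrepancy, over $f'$ and $f''$, between this integral and the validation average of $\operatorname{sign}(f'-f'')$. By Hoeffding's inequality, with probability at least $1-1/(2n)$ all integral estimates and validation averages are accurate to $\Delta=O(\sqrt{\log n/n})$. Testing with $\operatorname{sign}(f-f^*)$ gives
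\[
\|f-p\|_1\le3\|f^*-p\|_1+O(\Delta)\lesssim\eps .
\]

Finally, $A(p)^2\le d/\kappa$ when $L>2$. When $L\le2$, inequality \eqref{eq:floor} gives $A(p)^2\le2d\log(1+d)$. Since $d\le n$ whenever the bound is nontrivial, the last assertion of the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor}}

Represent the symbols by bins, taking $b\ge|\Sigma|$ to be a fixed power of two. The factors are then step functions bounded by $b$, and there is no binning error.

The Lipschitz condition and the parameter $A$ were otherwise used only to bound the factors and to control the coarser resolutions in Steps 4 and 6. In those steps, use $K_b$ throughout and sum over all multi-indices $\ell$. Both estimators become unbiased. Since $b$ and $|H|$ are bounded, their variances are $\lesssim d/N$. Lemma~\ref{lem:cell} therefore holds with $\eta=\sqrt{db/N}$. The partition and selection arguments are unchanged and give error $\tO(\sqrt{d/n})$. \qed

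\end{document}
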